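# The Price of Coordinate Sharing in Distributed Dual Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

The *distributed coordinate dual averaging* (DCDA) algorithm of Rao, Rini and Goldsmith saves bandwidth by giving each of the $d$ coordinates its own mixing matrix. We determine what this costs in a normed space, for the squared-norm proximal function and long horizons, up to the smoothness constant $K$ of the dual norm.

Under the worst static scheme with a given mixing time on $n\ge\max(d,6)$ nodes, the number of iterations is multiplied by the distance from the dual norm to the nearest separable (Musielak–Orlicz) norm. If every node must be accurate, the factor is the distance to the nearest weighted maximum norm.

For round robin sharing between two nodes, there is a norm with $K=O(\log d)$ in which halving the rate multiplies the number of iterations by $\sqrt d$, up to logarithms, in every basis. The published bound therefore fails for general norms. With i.i.d. random mixing matrices, in contrast, a suitable basis reduces the factor to $O(K+\log d)$ in expectation. The lower bounds concern the DCDA algorithm and hold for all non-increasing step sizes.

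## 1. Introduction

Duchi et al. [1] turned Nesterov's dual averaging [2] into a distributed method in which nodes gossip their dual variables. Their network penalty does not depend on the norm, because an average of vectors is never longer than the longest of them. They also show that, with a quadratic proximal function, a fixed accuracy requires a number of iterations proportional to the inverse spectral gap.

Rao et al. [3] let each coordinate follow its own communication pattern. For an arbitrary norm, they state that static and randomized sharing cost an additional factor $\min(d,n)$, and that sending $m$ coordinates at a time in round robin order costs a factor $d/m$. They give no lower bounds. The new feature of their algorithm is that a node assembles its state from coordinates of different vectors. The result can be much longer than any of these vectors.

Separate gossip matrices for separate parts of a model have since been studied by Biswas et al. [4], and compression in non-Euclidean norms by Gruntkowska et al. [5]. Lower bounds in terms of link bandwidth and compression ratio are given by Tyurin [6] and Yang et al. [7]. To our knowledge, no earlier work determines how the cost of coordinate sharing depends on the norm. This is a question about the DCDA algorithm: other methods beat dual averaging even at full rate [8].

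We use several ideas from Banach space theory. Spaces with no well-bounded projection of half rank are due to Gluskin [9] and Szarek [10]. The behavior of Orlicz norms under changes in the joint law of the coordinates is studied by Gordon et al. [11]. Our choice of basis for the randomized scheme uses John's theorem [12] in the manner of Figiel et al. [13]. Rotating a vector before compressing it is also standard [14].

**Contributions:** For every smooth dual norm, we give upper and lower bounds for static sharing that match up to $K$. A duality argument then identifies the factor in these bounds as a distance to separability. We also show that no change of basis repairs the round robin scheme, while one does repair the i.i.d. randomized scheme.

## 2. Problem formulation

Let $\|\cdot\|$ be a norm on $\mathbb R^d$, $d\ge2$, and let $B$ be the unit ball of its dual $\|\cdot\|_*$. A norm is *absolute* if it is invariant under sign changes of the coordinates. The letters $c,C$ denote positive absolute constants.

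An *instance* consists of convex 1-Lipschitz functions $f_1,\dots,f_n$ on $\mathbb R^d$, $n\ge2$, with a fixed choice of subgradient at each point. The average $f=\frac1n\sum_i f_i$ must have a minimizer of norm at most 1. We write $\mathrm{err}(x)=f(x)-\min f$. With Lipschitz constant $L$ and radius $D$, all errors are multiplied by $LD$.

The proximal function is $\psi=\frac12\|\cdot\|^2$, which we assume is $1/K$-strongly convex. Thus $K\psi$ satisfies the assumptions of [3]. Equivalently, $J=\nabla\frac12\|\cdot\|_*^2$ is $K$-Lipschitz. The map $J$ is odd and homogeneous, with $\|J(z)\|=\|z\|_*$ and $\langle z,J(z)\rangle=\|z\|_*^2$. If the dual norm is an $\ell_q$ or Schatten $q$-norm with $q\ge2$, one can take $K=q-1$ [15].

**The DCDA algorithm:** Fix doubly stochastic matrices $P^k(t)$ and step sizes $\alpha(1)\ge\dots\ge\alpha(T)>0$. Start from $z_i(0)=x_i(0)=0$, let $g_i(t)$ be the subgradient of $f_i$ at $x_i(t)$, and set

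$$[z_i(t+1)]_k=\sum_jP^k_{ij}(t)[z_j(t)]_k+[g_i(t)]_k,\qquad x_i(t)=-\alpha(t)J(z_i(t)).\tag{1}$$

Node $i$ outputs $\hat x_i=\frac1T\sum_{t=1}^Tx_i(t)$. The three schemes of [3] are:

– **static:** $P^k(t)=P^k$ for all $t$;

– **round robin:** blocks of coordinates are mixed in turn;

– **randomized:** the matrices $P^k(t)$ are random.

The nodes may also share the coefficients of $z_i$ in another basis. This is (1) for a linearly transformed norm with the same $K$.

**Mixing time:** Let $\bar P=\frac1n\mathbf 1\mathbf 1^\top$, and let $|Q|$ be the largest $\ell_1$-norm of a row or column of $Q$. For a deterministic scheme, define

$$\tau=\sum_{r\ge0}\ \sup_{k,\ t\ge r}\big|P^k(t-1)\cdots P^k(t-r)-\bar P\big|.$$

For a static scheme with second singular values $\sigma_2(P^k)\le1-\gamma$, the terms are at most $\min(2,\sqrt n(1-\gamma)^r)$. Hence $\tau\le C\log(2n)/\gamma$.

**Shuffles:** A list $y_1,\dots,y_n$ is a *shuffle* of $g_1,\dots,g_n$ if $[y_i]_k=\sum_jQ^k_{ij}[g_j]_k$ for matrices with $|Q^k|\le1$. Maximizing over all shuffles of vectors in $B$, define

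$$\omega_n=\max\frac1n\sum_i\|y_i\|_*,\qquad \beta_n=\max\,\max_i\|y_i\|_*.$$

## 3. Main results

An error of $\sqrt{\Lambda/T}$ corresponds to $\Lambda/\epsilon^2$ iterations for accuracy $\epsilon$. Our first result shows that, up to $K$, the worst-case value of $\Lambda$ is $\tau\omega_n$ for the average node and $\tau\beta_n$ for the worst node.

**Theorem 1. Static sharing scheme:**

(a) *For every deterministic scheme with $\tau<\infty$, each of the following bounds holds on all instances with a suitable constant step size:*

$$\frac1n\sum_i\mathrm{err}(\hat x_i)\le3\sqrt{\frac{K\tau\omega_n}T},\qquad\max_i\mathrm{err}(\hat x_i)\le3\sqrt{\frac{K\tau\beta_n}T}.$$

*Now let $n\ge6$ and $0<\gamma\le\frac12$. For each of (b) and (c), there is a static scheme with symmetric matrices, $\sigma_2(P^k)=1-\gamma$ and $\tau\le3/\gamma$ that has the following property. For every $T\ge CK^2(\beta_n/\gamma)^3$ and all step sizes, there is an instance on which*

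(b) *every convex combination of $\hat x_1,\dots,\hat x_n$ has error at least $c\sqrt{\omega_n/(\gamma T)}$;*

(c) *some $\hat x_i$ has error at least $c\sqrt{\beta_n/(\gamma T)}$.*

Averaging the outputs at the end thus reduces the factor from $\beta_n$ to $\omega_n$, and no further.

To identify $\omega_n$, call a set *separable* if it has the form $\{z:\sum_kM_k(z_k)\le1\}$, where each $M_k:\mathbb R\to[0,\infty]$ is even and convex with $M_k(0)=0$. Unit balls of this form define the Musielak–Orlicz norms. Put

$$\mathrm{sep}(B)=\inf\{\rho:\ B\subset S\subset\rho B\text{ for some separable }S\}.$$

**Theorem 2. Distance to separability:** *For every norm and every $n$, $\omega_n\le2\,\mathrm{sep}(B)$. If $n\ge d$, then*

$$\tfrac13\,\mathrm{sep}(B)\le\omega_n\le2\,\mathrm{sep}(B),$$

*and $\beta_n$ is the least $\rho$ such that $B\subset S\subset\rho B$ for an axis-parallel box $S$.*

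For $n\ge d$, the factor $\omega_n$ is therefore bounded exactly when the dual norm is uniformly equivalent to a separable one. The next result settles how far the factor $\min(d,n)$ of [3, Lem. 1] can be improved.

**Corollary 1. Absolute norms:**

(a) *For every absolute norm,*

$$\beta_n\le\sqrt{K\min(d,n)},\qquad\omega_n\le3\sqrt K\min(d^{1/4},n^{1/2}).$$

(b) *Let $n\ge6$ and $0<\gamma\le\frac12$. There are a quadratic proximal function $\psi'$, 1-strongly convex for $\ell_\infty$, and a static scheme as in Th. 1 with the following property. For $T\ge C(\min(d,n)/\gamma)^2$ and all step sizes, some functions that are 1-Lipschitz for $\ell_\infty$, with a minimizer satisfying $\psi'(x^*)\le1$, force error at least $c\sqrt{\min(d,n)/(\gamma T)}$ at some node.*

By (b), the factor $\min(d,n)$ is attained when the proximal function is unrestricted. Sec. 4 shows that all exponents in (a) are sharp.

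The lower bounds so far concern badly chosen schemes. The next one holds however the designer chooses the coordinates.

**Theorem 3. Round robin scheme:** *Let $d$ be even, and let two nodes average the two halves of their coordinates alternately. Let $b$ be the operator norm, for $\|\cdot\|_*$, of the coordinate projection onto the first half.*

(a) *A constant step size gives error at most $3\sqrt{K(b+2)/T}$ at both nodes. If $b\ge18$ and $T\ge CK^2b^3$, then for all step sizes there is an instance on which every convex combination of the outputs has error at least $c\sqrt{b/T}$.*

(b) *Every norm has a basis with $b\le\sqrt d$. For all large even $d$, there is a norm with $K\le4\log_2d$ for which $b\ge c\sqrt{d/\log d}$ in every basis.*

At full rate, two nodes achieve error $3\sqrt{K/T}$. In the norm of (b), halving the rate thus multiplies $\Lambda$ by at least $c\sqrt d/\log^{3/2}d$.

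For this scheme, [3, Lem. 2] would give error $C\sqrt{K\log(T)/T}$. For large $d$, this contradicts Th. 3 when $T$ is of order $K^2b^3$. The proofs in [3] assume that a diagonal matrix with entries in $[-1,1]$ is a contraction, which is true only for absolute norms. The two norms named in [3] are absolute and are not affected.

**Theorem 4. Randomized scheme:** *There is a basis, depending only on the norm, with the following property. Suppose the $P^k(t)$ are symmetric and i.i.d. over both $k$ and $t$, with $\lambda=\sigma_2(\mathbb E[P^k(t)^2])<1$. Then a constant step size gives, on every instance and at every node,*

$$\mathbb E\,\mathrm{err}(\hat x_i)\le C\sqrt{\frac{K(K+\log d)\log(2n)}{(1-\lambda)T}}.$$

For example, let two nodes average each coordinate independently with probability $\frac12$, so that $\lambda=\frac12$. In the norm of Th. 3(b), this gives $\Lambda=O(\log^2d)$. Round robin sharing at the same average rate has $\Lambda\ge c\sqrt{d/\log d}$ in every basis.

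## 4. Examples

By App. A, it suffices to consider shuffles in which each $Q^k$ is a signed permutation matrix.

**$\ell_q$ norms:** Let the dual norm be $\ell_q$, $2\le q<\infty$. Signed permutations preserve $\sum_i\|y_i\|_q^q$ and keep all entries in $[-1,1]$. Hence $\omega_n=1$ and $\beta_n\le\min(d,n)^{1/q}$. Collecting distinct basis vectors at one node gives equality. In the Euclidean case, the sharp factors are thus 1 for the average node and $\sqrt{\min(d,n)}$ for the worst node.

In the next two examples, $z$ is a $p\times p$ matrix, $p\ge4$ is a power of two, and $q=\log_2p$. Then $d=p^2$, $p^{1/q}=2$ and $K\le q-1$.

**Mixed norms:** Let $\|z\|_*$ be the $\ell_2$-norm of the $\ell_q$-norms of the rows. For $j\le r=\min(n,p)$, let $g_j$ equal $\frac12$ on row $j$ and 0 elsewhere. Shift the entries of column $l$ cyclically by $l$ among these $r$ vectors. Each $y_i$ then has an entry $\frac12$ in each of $r$ rows. Repeating this on $\lfloor n/r\rfloor$ groups gives $\omega_n\ge\frac14\min(d^{1/4},n^{1/2})$.

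**Trace norm geometry:** Let $\|\cdot\|_*$ be the Schatten $q$-norm, which is within a factor 2 of the spectral norm. A Hadamard matrix divided by $2\sqrt p$ has norm 1. Changing all its signs to plus gives norm $\sqrt p/2$. Conversely, $\|z\|_*\le\|z\|_F\le\sqrt p\|z\|_*$. Hence $\frac12d^{1/4}\le\omega_n\le d^{1/4}$ for every $n$. By Th. 1, for large $d$ the static bound of [3] fails in this geometry already on six nodes.

## 5. Conclusion

The worst-case cost of static coordinate sharing is governed by the distance from the dual norm to a separable norm. In the best basis, round robin sharing can lose a factor of nearly $\sqrt d$, while i.i.d. sharing loses only $O(K+\log d)$.

Our bounds on $\Lambda$ in Th. 1 and Th. 3 differ by a factor of order $K$, and the lower bounds require long horizons. The round robin analysis covers two nodes at half rate. We do not determine the sharp constants for longer cycles.

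# APPENDIX

## Appendix A: Preliminaries and proof of Th. 1(a)

**Shuffles.** If $|Q|\le1$, the absolute values of its entries are dominated by a doubly stochastic matrix [16, Ch. 2]. By Birkhoff's theorem, $Q$ is then a convex combination of signed permutation matrices. By convexity, $\omega_n$ and $\beta_n$ are attained with such matrices.

Repeating one vector shows $1\le\omega_1\le\omega_n\le\beta_n$. If $n\le rm$, padding with zeros and cutting each $Q^k$ into $r^2$ blocks of size $m$ gives

$$n\omega_n\le r^2m\,\omega_m,\qquad\beta_n\le r\beta_m.\tag{2}$$

**Smoothness.** Iterating $\|z+w\|_*^2\le\|z\|_*^2+2\langle w,J(z)\rangle+K\|w\|_*^2$ gives, for independent centered vectors $Z_l$,

$$\mathbb E\Big\|\sum_lZ_l\Big\|_*^2\le K\sum_l\mathbb E\|Z_l\|_*^2.\tag{3}$$

**Basic bound.** We follow [1, Th. 1]. Let $\bar z$ and $\bar g$ be the averages over nodes, and put $\Delta_i=\|z_i-\bar z\|_*$ and $\bar\Delta=\frac1n\sum_i\Delta_i$. Double stochasticity gives $\bar z(t+1)=\bar z(t)+\bar g(t)$. With $y(t)=-\alpha(t)J(\bar z(t))$ and $\alpha(0)=\alpha(1)$, the dual averaging inequality [1, 2] reads

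$$\sum_{t=0}^T\langle\bar g(t),y(t)-x\rangle\le\frac{\|x\|^2}{2\alpha(T)}+\frac K2\sum_{t=0}^T\alpha(t)\|\bar g(t)\|_*^2.$$

If $f(x)\le f(0)$, the term $t=0$ on the left is nonnegative. For $L$-Lipschitz convex functions we also have

$$f(x_i)-f(x)\le\langle\bar g,y-x\rangle+L\|x_i-y\|+\frac{2L}n\sum_j\|x_j-y\|,$$

and $\|x_j-y\|\le K\alpha\Delta_j$. Hence, whenever $f(x)\le f(0)$,

$$\frac1T\sum_{t=1}^Tf(x_i(t))-f(x)\le\frac{\|x\|^2}{2T\alpha(T)}+\frac{KL}T\sum_{t=1}^T\alpha(t)\big(L+\Delta_i(t)+2\bar\Delta(t)\big).\tag{4}$$

For $L=1$, suppose all $\Delta_i\le\Lambda$, where $\Lambda\ge1$. By Jensen's inequality and (4), the step $\alpha=(8K\Lambda T)^{-1/2}$ gives error at most $3\sqrt{K\Lambda/T}$ at every node. If only $\bar\Delta\le\Lambda$ is known, the same bound holds for the mean error.

Unrolling (1) gives

$$[z_i(t)-\bar z(t)]_k=\sum_{r=0}^{t-1}\sum_j\big[P^k(t-1)\cdots P^k(t-r)-\bar P\big]_{ij}[g_j(t-1-r)]_k.\tag{5}$$

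The $r$-th term is a shuffle multiplied by the $r$-th term of $\tau$. For arbitrary inputs $g_j(t)\in B$, it follows that

$$\bar\Delta(t)\le\tau\omega_n,\qquad\Delta_i(t)\le\tau\beta_n.\tag{6}$$

Since $\tau\ge|I-\bar P|\ge1$, this proves Th. 1(a). ∎

## Appendix B: From disagreement to error

Scaling all the $f_i$ has the same effect on the iterates as scaling the step sizes. Our lower bounds cover all step sizes, so it suffices to use 2-Lipschitz functions.

Put $\bar\alpha=\frac1T\sum_{t=1}^T\alpha(t)$. Large steps are excluded by a simple instance. Let every $f_i$ be $|\langle u,x\rangle|$, where $\|u\|_*=1$, with subgradient $-u$ at the kink. Then $x_i(t)=\alpha(t)J(u)$ for odd $t$ and $x_i(t)=0$ for even $t$. Since the steps are non-increasing,

$$\text{the common output has error at least }\bar\alpha/2.\tag{7}$$

Let $v$ be a multiple of the first coordinate vector with $\|v\|=1$.

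**Lemma 1.** *Let $0<\theta\le\frac14$ and $1\le\Lambda\le H$, and let $t_0\le H$ be a positive integer. Suppose a deterministic scheme satisfies the following.*

(i) *For all inputs $g_j(t)\in B$, we have $\bar\Delta(t)\le\Lambda$ and $\Delta_j(t)\le H$.*

(ii) *There are constant inputs $a_j\in B$ with $\sum_ja_j=0$ whose trajectory $z^a$ has, at each $t\ge t_0$, at least $2\theta n$ disjoint pairs $\{j,j'\}$ with*

$$z^a_{j'}=-z^a_j,\qquad\|z^a_j\|_*\ge\theta\Lambda,\qquad|\langle z^a_j,v\rangle|\le\tfrac18\|z^a_j\|_*.$$

*Then, for $T\ge C_\theta K^2H^3$ and all step sizes, there is an instance on which every convex combination of the outputs has error at least $c_\theta\sqrt{\Lambda/T}$. The constants depend only on $\theta$.*

As in [1, Prop. 1], linear terms that cancel in the sum drive the nodes apart. We add a function on which displaced nodes see a slope pointing away from the minimizer.

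*Proof.* Set

$$\eta=\frac{\theta^2}6,\qquad\epsilon=\sqrt{\frac{\eta\theta\Lambda}{64T}},\qquad\alpha_0=\frac{16\epsilon}{\eta\theta\Lambda},$$

so that $\alpha_0\epsilon T=\frac14$. Taking $C_\theta$ large ensures $KH\epsilon\le\theta\eta/200$. By (7), we may assume $\bar\alpha\le\epsilon$.

**The instance.** Let $s(x)=\langle v^*,x\rangle$, where $\|v^*\|_*=\langle v^*,v\rangle=1$, and let $N(x)=\|x-s(x)v\|$. Define $f_j(x)=\langle a_j,x\rangle+h(x)$, with

$$h(x)=\max\big\{\eta N(x)-\epsilon(1-s(x)),\ \theta\epsilon(1-s(x))\big\}.$$

Then $f=h$ and $h(v)=0$. Averaging the two pieces with weights proportional to $\theta$ and 1 gives

$$h\ge\theta\eta N/2\ge0,\tag{8}$$

so $v$ is a minimizer.

Use $g_j=a_j+b_j$, where $b_j$ is a subgradient of an active piece. The function $N$ is 2-Lipschitz and constant along $v$. Hence $\|b_j\|_*\le3\eta$, and $\langle b_j,v\rangle$ equals $\epsilon$ on the first piece and $-\theta\epsilon$ on the second.

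For $x=-\alpha J(z)$, writing $x=s(x)v+(x-s(x)v)$ gives

$$\|x\|^2=-\alpha\langle z,x\rangle\le-\alpha\,s(x)\langle z,v\rangle+\|x\|N(x).\tag{9}$$

**Progress along $v$.** Let $\zeta(t)=-\langle\bar z(t),v\rangle$. It grows by at most $\epsilon$ per step. It does not grow if at least $\theta n$ nodes use the first piece. We claim that this happens whenever

$$t\ge t_0,\qquad\alpha(t)>\alpha_0,\qquad0\le\zeta(t)\le\epsilon t_0.$$

By linearity, $z_j=z^a_j+\bar z+w_j$, where $w_j$ is the expression (5) for the inputs $b_j$. By (i), $\frac1n\sum_j\|w_j\|_*\le3\eta\Lambda$. Coordinates evolve separately, so replacing each $b_j$ by $\langle b_j,v\rangle v^*$ leaves $\langle w_j,v\rangle$ unchanged. Thus (i) also gives $|\langle w_j,v\rangle|\le\epsilon H$.

By Markov's inequality, at most $\theta n$ nodes have $\|w_j\|_*>\theta\Lambda/2$. At least $\theta n$ of the pairs in (ii) contain no such node. For these pairs, $\|z_j-z_{j'}\|_*\ge\|z_j^a\|_*$. One member, say $j$, therefore has $\|z_j\|_*\ge\frac12\|z^a_j\|_*$. Moreover,

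$$|\langle z_j,v\rangle|\le\tfrac18\|z^a_j\|_*+2\epsilon H\le\tfrac14\|z_j^a\|_*\le\tfrac12\|z_j\|_*.$$

By (9), $N(x_j)\ge\|x_j\|/2$. Also $\|x_j\|>\alpha_0\theta\Lambda/2=8\epsilon/\eta$ and $\eta\ge8\epsilon$. Hence

$$\eta N(x_j)>2\epsilon(1+\|x_j\|)\ge(1+\theta)\epsilon(1-s(x_j)).$$

So node $j$ uses the first piece, which proves the claim.

By induction, $\zeta(t)\le\epsilon t_0$ as long as $\alpha(t)>\alpha_0$. At later times, $\alpha(t)\zeta(t)\le\alpha_0\epsilon T$. At all times, therefore, $\alpha(t)\zeta(t)_+\le H\alpha(t)+\frac14$.

**The outputs.** By (i), $-\langle z_i,v\rangle\le\zeta+2H$. If $s(x_i)>0$, then (9) gives

$$s(x_i(t))\le\|x_i(t)\|\le\tfrac14+3H\alpha(t)+N(x_i(t)).$$

The resulting bound on $s(x_i(t))$ is trivial otherwise. Applying (4) with $x=0$ and $L=2$ gives

$$\frac1T\sum_th(x_i(t))\le\theta\epsilon+16KH\bar\alpha\le17KH\epsilon.$$

With (8), we obtain

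$$s(\hat x_i)\le\frac14+3H\epsilon+\frac{34KH\epsilon}{\theta\eta}\le\frac12.$$

Every convex combination of the outputs thus has $s\le\frac12$, and so $h\ge\theta\epsilon/2$. ∎

## Appendix C: Proof of Th. 1(b) and (c)

Let $m=\lfloor n/6\rfloor$, so that $6m\le n\le11m$. By (2), $\omega_n\le21\omega_m$ and $\beta_n\le11\beta_m$.

For each $k$ we will partition the nodes into at least two cells. Let $A^k$ average within the cells, and set

$$P^k=(1-2\gamma)I+\gamma A^k+\gamma\bar P.$$

The matrices $\bar P$, $A^k-\bar P$ and $I-A^k$ are mutually orthogonal projections, so

$$(P^k)^r-\bar P=(1-\gamma)^r(A^k-\bar P)+(1-2\gamma)^r(I-A^k).\tag{10}$$

Thus $\sigma_2(P^k)=1-\gamma$ and $\tau\le3/\gamma$. Put

$$\kappa(t)=\sum_{r=0}^{t-1}\big[(1-\gamma)^r-(1-2\gamma)^r\big],\qquad t_0=\lceil2/\gamma\rceil\le3/\gamma.$$

The summands are nonnegative. For $t\ge t_0$, we have $\kappa(t)\ge(1-e^{-2})/\gamma-1/(2\gamma)\ge1/(4\gamma)$.

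**Part (b).** We choose $a_1,\dots,a_m\in B$, a shuffle $y_1,\dots,y_m$ of them by signed permutations, and a level $\ell\ge\omega_m/16$.

– If $\omega_m\ge16$, take a shuffle attaining $\omega_m$, and $\ell=\omega_m/2$.

– Otherwise, take all $a_i=y_i$ equal to one dual unit vector that annihilates $v$, and $\ell=1$.

Let $n_i=\lfloor\|y_i\|_*/\ell\rfloor$. In both cases, $m\le\sum_in_i\le2m$. Also $|\langle y_i,v\rangle|\le\frac18\|y_i\|_*$ whenever $n_i\ge1$. In the first case, this follows from $|\langle y_i,v\rangle|\le\max_j|\langle a_j,v\rangle|\le1$ and $\ell\ge8$.

Use $2m$ *sources* $(j,\pm)$ with inputs $\pm a_j$. For each $i$ and each sign, use a group $[i,\pm]$ of $n_i$ *sinks*. This takes at most $6m$ nodes. All nodes other than sources have input 0.

If the $k$-th signed permutation sets $[y_i]_k=\sigma[a_j]_k$, form one cell from the source $(j,\sigma)$ and the group $[i,+]$, and another from $(j,-\sigma)$ and $[i,-]$. The remaining nodes are singletons. By (10), each sink in $[i,\pm]$ has

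$$z^a(t)=\pm\frac{\kappa(t)}{n_i+1}\,y_i.$$

For $t\ge t_0$, its norm is at least $\ell/(8\gamma)\ge\omega_m/(128\gamma)$. There are at least $n/11$ opposite pairs of sinks. By (6), Lem. 1 applies with $\Lambda=3\omega_n/\gamma$, $H=3\beta_n/\gamma$ and $\theta=10^{-4}$.

**Part (c).** Choose $a_1,\dots,a_m\in B$ and $y$ with $[y]_k=\sigma_k[a_{j(k)}]_k$, $\sigma_k=\pm1$, and $\|y\|_*=\beta_m$. Put $u=y/\|y\|_*$.

Use sources $(j,\pm)$ and two sinks, labeled $+$ and $-$. In coordinate $k$, sink $\pm$ forms a cell with the source $(j(k),\pm\sigma_k)$. All other nodes are singletons. Give the sources the functions

$$\pm\langle a_j,x\rangle+\tfrac14|\langle u,x\rangle|,$$

where the last term has subgradient 0 at its kink. Give the other nodes the zero function. Then $\mathrm{err}(x)\ge|\langle u,x\rangle|/22$.

Swapping the labels $+$ and $-$ preserves each $P^k$, and $J$ is odd. By induction, opposite nodes have opposite states and subgradients, so $\bar g(t)=0$. Write the subgradient at $(j,+)$ as $a_j+b_j(t)$, where $\|b_j(t)\|_*\le\frac14$. By the definition of $\beta_m$,

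$$\big\|\big(\sigma_k[b_{j(k)}(t)]_k\big)_{k}\big\|_*\le\tfrac14\|y\|_*.\tag{11}$$

By (10) and (11), the state of sink $+$ is $\frac12\kappa(t)\|y\|_*(u+w(t))$ with $\|w(t)\|_*\le\frac14$. Furthermore,

$$\langle u,J(u+w)\rangle\ge\|u+w\|_*\big(\|u+w\|_*-\|w\|_*\big)\ge\tfrac38.$$

Let $H=3\|y\|_*/\gamma$, $\Sigma=\sum_{t=t_0}^T\alpha(t)$ and $\epsilon=\sqrt{H/T}$. The output of this sink has error at least $cH\Sigma/T$. This is of the required order $\epsilon$ if $\Sigma\ge1/(4\epsilon)$. If $\bar\alpha\ge\epsilon$, we use (7) instead.

In the remaining case, give every node the function $\epsilon|1-\langle u,x\rangle|$, which is minimized at $J(u)$. Then $\|x_i(t)\|\le\epsilon t\alpha(t)$. For $T\ge4H^2$,

$$\|\hat x_i\|\le\epsilon(t_0\bar\alpha+\Sigma)\le H^2/T+\tfrac14\le\tfrac12.$$

The error is therefore at least $\epsilon/2$. ∎

**Remark.** The lower bounds do not depend on using every link for every coordinate. For a prime $p\ge5$, define $W^k$ on $\mathbb F_p^2$ by giving weight $1/p$ to the pairs $(a,b),(a',b')$ with $b+b'=aa'+k$. Then $(pW^k)^2=pI+\mathbf 1\mathbf 1^\top-I_p\otimes\mathbf 1\mathbf 1^\top$, so $\sigma_2(W^k)=p^{-1/2}$. The scheme $P^k\otimes W^k$ on $np^2$ nodes has the same spectral gap as $P^k$, and the same iterates on replicated instances. Each of its links carries at most $\lceil d/p\rceil$ coordinates.

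## Appendix D: Proof of Th. 2

Write $M(z)=\sum_kM_k(z_k)$.

**Upper bound.** Suppose $B\subset\{M\le1\}\subset\rho B$. Convexity gives $\|y\|_*\le\rho\max(1,M(y))$. A shuffle by signed permutations satisfies $\sum_iM(y_i)=\sum_jM(g_j)\le n$. Hence $\omega_n\le2\rho$.

**Reduction to $n$ nodes.** We show that $\omega_N\le3\omega_n$ for every $N$ and every $n\ge d$. Take a shuffle by signed permutations attaining $\omega_N$. Independently draw $Y_1,\dots,Y_n$ uniformly from its outputs and $G_1,\dots,G_{2n}$ uniformly from its inputs.

For fixed $k$, the $3n$ numbers $|[Y_i]_k|$ and $|[G_j]_k|$ are i.i.d. Sort them in decreasing order, breaking ties at random. Going down the list, match each $Y$-entry to an unused earlier $G$-entry if there is one.

The number of unmatched $Y$-entries equals the largest excess of $Y$-entries over $G$-entries in a prefix. The pattern of labels is uniformly random. By the reflection principle, this excess is at least $r$ with probability

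$$\binom{3n}{n-r}\Big/\binom{3n}n\le2^{-r}.$$

Its expectation is therefore at most 1.

The matched entries of $Y_1,\dots,Y_n$ form the sum of a shuffle of $G_1,\dots,G_n$ and a shuffle of $G_{n+1},\dots,G_{2n}$. Each unmatched entry, viewed as a vector, has norm at most $\omega_1$. Thus

$$n\omega_N=\mathbb E\sum_i\|Y_i\|_*\le2n\omega_n+d\omega_1\le3n\omega_n.$$

**Duality.** It remains to prove $\mathrm{sep}(B)\le W$, where $W=\sup_N\omega_N$. Let $\mathcal G\subset B$ and $\mathcal Y\subset\{y:\|y\|_*>W\}$ be finite nonempty sets of rational points. Consider the finitely many functions

$$\phi_{k,t}(z)=(|z_k|-t)_+,\qquad t\in\{|[g]_k|:g\in\mathcal G\}.$$

By Ville's theorem of the alternative over $\mathbb Q$, one of the following holds.

1. Some nonnegative combination $M$ of these functions satisfies $M(y)>M(g)$ for all $(g,y)\in\mathcal G\times\mathcal Y$.
2. Some rational probability distribution on $\mathcal G\times\mathcal Y$ satisfies $\mathbb E\phi_{k,t}(y)\le\mathbb E\phi_{k,t}(g)$ for all $k,t$.

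In the second case, clear denominators to get lists $g_1,\dots,g_N$ and $y_1,\dots,y_N$. Fix $k$, and let $t$ be the $r$-th largest of the $|[g_j]_k|$. The sum of the $r$ largest $|[y_i]_k|$ is at most

$$rt+\sum_i\phi_{k,t}(y_i)\le rt+\sum_j\phi_{k,t}(g_j),$$

which is the sum of the $r$ largest $|[g_j]_k|$. For nonnegative vectors, such weak majorization implies that the first vector is a doubly substochastic matrix times the second [16, Ch. 2]. Restoring signs shows that the $y_i$ are a shuffle of the $g_j$. Then $\omega_N>W$, a contradiction.

So the first case holds. After scaling, $M\le1$ on $\mathcal G$ and $M\ge1$ on $\mathcal Y$.

By Tychonoff's theorem, the tuples of even convex functions $M_k:\mathbb R\to[0,\infty]$ vanishing at 0 form a compact set under pointwise convergence. The constraints above are closed, and every finite family of them is satisfiable. Hence a single $M$ is at most 1 at all rational points of $B$ and at least 1 at all rational points outside $WB$.

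By convexity, $\{M\le1\}$ contains the interior of $B$. Conversely, suppose $M(y)\le1$ and $0<\mu<1$. Every rational $y'$ with $|y'_k|\le\mu|y_k|$ for all $k$ has $M(y')\le\mu<1$, so it lies in $WB$. Such points approximate $y$, so $y\in WB$. Dilates of separable sets are separable, and therefore $\mathrm{sep}(B)\le W$.

**The box.** Every vector of a shuffle lies in the smallest axis-parallel box containing $B$. If $n\ge d$, each vertex of this box can be assembled from $d$ vectors of $B$, one for each coordinate. This gives the formula for $\beta_n$. ∎

## Appendix E: Proof of Cor. 1

**Part (a).** A vector attaining $\beta_n$ is a sum of at most $\min(d,n)$ disjointly supported pieces, each obtained from one $g_j$ by restriction and sign changes. For an absolute norm, each piece lies in $B$, and random signs on the pieces do not change the norm of the sum. By (3), $\beta_n^2\le K\min(d,n)$.

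For $\omega_n$, apply all operations coordinatewise, and let $\mathcal C$ be the convex hull of $\{w:\sqrt{|w|}\in B\}$. Take a convex combination $w=\sum_lp_lw_l$ with $z_l=\sqrt{|w_l|}\in B$. Khintchine's inequality gives

$$\sqrt{|w|}\le\Big(\sum_lp_lz_l^2\Big)^{1/2}\le\sqrt2\,\mathbb E\Big|\sum_l\pm\sqrt{p_l}\,z_l\Big|.$$

By (3), $\|\sqrt{|w|}\|_*\le\sqrt{2K}$ on $\mathcal C$.

The minimum-volume ellipsoid $\mathcal E$ containing $\mathcal C$ is invariant under sign changes, so it has the form $\{\sum_kc_kw_k^2\le1\}$. John's theorem gives $\mathcal E\subset\sqrt d\,\mathcal C$. Hence

$$B\subset\Big\{z:\sum_kc_kz_k^4\le1\Big\}\subset\sqrt{2K}\,d^{1/4}B.$$

The claim follows from Th. 2 and $\omega_n\le\beta_n$.

**Part (b).** Use the Hilbert norm with $\|z\|_*^2=(\mathbf 1^\top z)^2+\|z\|_2^2$. Since $\|z\|_*^2\le2\|z\|_1^2$, the function $\psi'=2\psi$ is 1-strongly convex for $\ell_\infty$. Using $\psi'$ in place of $\psi$ only rescales the steps.

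Let $r=\min(m,d)$. Repeat the proof of Th. 1(c) with $a_j=e_j$ for $j\le r$, the other $a_j$ zero, and $y=e_1+\dots+e_r$. Then $\|y\|_*\ge r$ and $\|u\|_1\le1$.

After the choice of $y$, its maximality was used only for (11). That inequality still holds, because the vector in (11) is dominated in absolute value by the nonnegative vector $u/4$, and so has norm at most $\frac14$. In all three instances of that proof, subgradients have $\ell_1$-norm at most $\frac54$ and $\psi'(x^*)\le1$. The error is at least $c\sqrt{r/(\gamma T)}$, and $r\ge\min(d,n)/11$. ∎

## Appendix F: Proof of Th. 3

**Part (a).** Let $R$ be the projection onto the first half of the coordinates. Put $z=(z_1-z_2)/2$ and $g=(g_1-g_2)/2$. Then $z(t+1)=R_tz(t)+g(t)$, where $R_t$ alternates between $R$ and $I-R$. Since $R_tR_{t-1}=0$,

$$z(t)=g(t-1)+R_{t-1}g(t-2)\qquad(t\ge2).$$

Thus $\Delta_i\le b+2$, and (4) gives the upper bound. At full rate, $R_t=0$ and $\Delta_i\le1$.

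For the lower bound, choose $a\in B$ with $\|Ra\|_*=b$, and take the inputs $\pm a$. For $t\ge2$, the state $z_1^a=-z_2^a$ is $a+Ra$ or $2a-Ra$. Its norm is at least $b-2$, and $|\langle z_1^a,v\rangle|\le2$. If $b\ge18$, Lem. 1 applies with $\theta=\frac14$, $t_0=2$ and $\Lambda=H=b+2$.

**Part (b).** An orthonormal basis for the John ellipsoid of $B$ has $b\le\sqrt d$.

The converse is a variant of the Gluskin–Szarek theorem [9, 10]. We include a proof that also controls $K$. Let $O_1,\dots,O_M$, with $M=d^3$, be independent Haar orthogonal matrices, and let $\mathcal A$ be the set of their columns. With $q=4\log_2d$, define

$$\|z\|_*=\Big(\sum_{a\in\mathcal A}|\langle z,a\rangle|^q\Big)^{1/q}.$$

This space embeds isometrically in $\ell_q$, so $K\le q-1$. Also $\|a\|\le1$ for $a\in\mathcal A$, and $\|z\|_*\le2\max_{a\in\mathcal A}|\langle z,a\rangle|$.

Let $\mathcal U$ be the set of symmetric orthogonal matrices with trace zero, and let $\delta=C\sqrt{\log(d)/d}$. Fix $U\in\mathcal U$. Say that $l$ and $l'$ *clash* if some entry of $O_l^\top UO_{l'}$ exceeds $\delta$ in absolute value. This relation is symmetric, and we allow $l=l'$.

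For a fixed unit vector $a'$, both $\langle Ua,a'\rangle$ and $\langle Ua,a\rangle$ are centered 2-Lipschitz functions of $a$ on the Euclidean sphere. By concentration on the sphere, each exceeds $\delta$ in absolute value with probability at most $2e^{-cd\delta^2}\le d^{-7}$. Given $O_1,\dots,O_{l-1}$, the index $l$ therefore clashes with some $l'\le l$ with probability at most $d\cdot d^4\cdot d^{-7}=d^{-2}$.

The probability that this happens for at least $M/2$ indices is at most $2^Md^{-M}$. The same bound holds for clashes with $l'\ge l$. Except with probability $2(2/d)^M$, some index thus has no clash.

For large $d$, the set $\mathcal U$ has a $\delta$-net in operator norm of size at most $(1+2/\delta)^{d^2}\le d^{d^2}$. Since $2(2/d)^{d^3}d^{d^2}<1$, we can fix the matrices so that every net point has an index with no clash. Consequently, for every $U\in\mathcal U$ there is an $l$ such that $\|Ua\|_*\le4\delta$ for all columns $a$ of $O_l$.

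Now let $R$ be any projection of rank $d/2$, not necessarily orthogonal. Let $U\in\mathcal U$ be the reflection that fixes its range, so that $UR=R$. Summing over the columns of the corresponding $O_l$,

$$\frac d2=\mathrm{tr}(UR)=\mathrm{tr}(RU)=\sum_a\langle RUa,a\rangle\le4\delta d\,\|R\|,$$

where $\|R\|$ is the operator norm for $\|\cdot\|_*$. Hence $b\ge1/(8\delta)$ in every basis. ∎

## Appendix G: Proof of Th. 4

**The basis.** Choose coordinates in which the minimum-volume ellipsoid containing $B$ is the Euclidean ball. By John's theorem, $\|z\|_2\le\|z\|_*\le\sqrt d\|z\|_2$, and

$$I=\sum_lc_lu_lu_l^\top,\qquad c_l>0,\quad\sum_lc_l=d,\quad\|u_l\|_*=1.$$

With independent standard normal variables $\xi_l$, the vector $\sum_l\sqrt{c_l}\,\xi_lu_l$ is standard Gaussian. By (3), its mean squared dual norm is at most $Kd$. A uniform point $a$ of the Euclidean sphere therefore has $\mathbb E\|a\|_*^2\le K$.

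The dual norm is $\sqrt d$-Lipschitz, so $\Pr(\|a\|_*>\sqrt K+s)\le2e^{-cs^2}$. Take a union bound over the columns of a Haar matrix, and rotate the coordinates accordingly. We obtain

$$\|z\|_2\le\|z\|_*,\qquad\max_k\|e_k\|_*\le\Gamma:=\sqrt K+C\sqrt{\log d}.$$

**The disagreement.** Fix $i$ and the $r$-th term of (5). It has the form

$$Y=\sum_ke_k\sum_j\rho^k_j[g_j]_k,$$

where $\rho^k$ is row $i$ of $P^k(t-1)\cdots P^k(t-r)-\bar P$. These rows are i.i.d. They are independent of $g_j=g_j(t-1-r)$, on which we condition.

Each random matrix multiplies the expected squared Euclidean norm of a vector orthogonal to $\mathbf 1$ by at most $\lambda$. Hence

$$\nu_r^2:=\mathbb E\|\rho^1\|_1^2\le\min(4,n\lambda^r).$$

The mean of $Y$ is $\sum_j(\mathbb E\rho^1_j)g_j$, which has norm at most $\nu_r$. By (3) and the equality of the laws of the $\rho^k$,

$$\mathbb E\|Y-\mathbb EY\|_*^2\le K\Gamma^2\sum_k\mathbb E\Big(\sum_j\rho_j^k[g_j]_k\Big)^2=K\Gamma^2\,\mathbb E\Big\|\sum_j\rho^1_jg_j\Big\|_2^2\le K\Gamma^2\nu_r^2.$$

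Summing over $r$ gives

$$\mathbb E\Delta_i(t)\le(1+\sqrt K\,\Gamma)\sum_{r\ge0}\nu_r\le\frac{C(K+\log d)\log(2n)}{1-\lambda}.$$

Taking expectations in (4) and choosing the constant step as in App. A completes the proof. ∎
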